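\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydefinition}{Definition}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\opt}{opt}
\newcommand{\J}{\mathcal{J}}

\title{Online Scheduling of Unit Jobs with an Arbitrary Menu of Calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit jobs with deadlines arrive online and must run on calibrated machines, of which there is an unlimited supply. Calibrations come from a menu of $K$ types, each with its own activation time, length and cost. The total cost is to be minimized.

We associate an explicit number $D$ with every menu and give a deterministic $\mathcal{O}(D)$-competitive algorithm. We also prove a deterministic lower bound of $\Omega(D/\log(2\gamma))$ for every menu, where $\gamma\ge1$ measures how far an activation time exceeds the smallest one, relative to the length of its type. This determines the optimal deterministic ratio of each menu with bounded $\gamma$ up to a constant factor. The dependence on $\gamma$ is best possible up to a factor $\mathcal{O}(\log\log\gamma)$.

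If all types have the same activation time $\lambda$, then $\gamma=1$, and the losses due to activation and to the choice of type add: the worst-case ratio is $\Theta(\lambda+K)$ for deterministic and $\Theta(\lambda+\log(K+1))$ for randomized algorithms. With different activation times, the two losses of a deterministic algorithm can multiply.
\end{abstract}

\section{Introduction}

An online scheduler commits resources before it knows all the jobs that could use them. This is especially difficult when a resource takes time to become available and expires afterwards.

Scheduling with calibrations, introduced by Bender et al.~\cite{Bender}, is a basic model of such resources. A machine can work only for a limited time after it has been calibrated, just as a rented cloud machine can work only until its lease ends~\cite{Saha}. Chen and Zhang~\cite{CZ} studied the online problem for unit jobs with deadlines and one type of calibration, which takes $\lambda$ steps to activate. They proved that the worst-case competitive ratio is $\Theta(\lambda+1)$.

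With one type, the scheduler decides only when to calibrate. Often it must also decide what to buy. Capacity that is ready soon may be short-lived or expensive, while economical capacity may have to be ordered long in advance. We therefore allow an arbitrary \emph{menu} of $K$ types. Type $k$ needs $\lambda_k$ steps to activate, lasts for $T_k$ steps and costs $c_k$. We ask for the best competitive ratio attainable on a given menu. As in~\cite{CZ}, jobs have unit processing times and the number of machines is unlimited. These two assumptions hold throughout the paper.

Let $ALG$ and $OPT$ be the costs of an online algorithm and of an optimal offline solution. The algorithm is \emph{$\rho$-competitive} if $ALG\le\rho\cdot OPT+a$ on every finite instance, where $a$ does not depend on the jobs. For randomized algorithms, $ALG$ is the expected cost against an oblivious adversary. Our upper bounds have $a=0$, and our lower bounds allow any $a$. All hidden constants are absolute. We do not optimize constants or running times.

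\subsection{Our Contributions}

The answer is expressed through two prices for keeping one machine available during $\ell$ consecutive steps. The \emph{offline price} $\varphi(\ell)$ applies when calibrations can be ordered in advance. The \emph{cold-start price} $\psi(\ell)$ applies when nothing is ordered before the first step. We divide the lengths $\ell$ into \emph{scales}: a new scale begins as soon as $\psi(\ell)$ has doubled and $\psi(\ell)/\ell$ has halved. There are $n=\mathcal{O}(K)$ scales; Section~\ref{sec:def} has the formal definitions. With $\lambda=\min_k\lambda_k$, put
\[
D=\sum_{\text{scales }S}\ \sup_{\ell\in S}\frac{\psi(\ell)}{\varphi(\ell)},\qquad
\Lambda=\sup_{\ell\ge1}\frac{\psi(\ell)}{\varphi(\ell)},\qquad
\gamma=1+\max_k\Bigl\lceil\frac{\lambda_k-\lambda}{T_k}\Bigr\rceil .
\]
Thus $\Lambda$ is the largest loss from one cold start, and $D$ sums these losses over the scales.

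\begin{thm}\label{thm:main}
For every menu there is a deterministic $\mathcal{O}(D)$-competitive algorithm, and every deterministic algorithm has competitive ratio $\Omega(D/\log(2\gamma))$. Moreover, there are menus with arbitrarily large $\gamma$ that admit a deterministic ratio of $\mathcal{O}(D\log\log\gamma/\log\gamma)$.
\end{thm}

In particular, the optimal deterministic ratio is $\Theta(D)$ on every menu in which each type lasts at least as long as its extra activation time $\lambda_k-\lambda$. The formula shows that common and different activation times behave differently.

\begin{thm}\label{thm:common}
On every menu with a common activation time $\lambda$, the optimal deterministic ratio is $\Theta(\Lambda+n)$, and there is a randomized $\mathcal{O}(\Lambda+\log n)$-competitive algorithm. In the worst case over such menus with at most $K$ types, the optimal ratio is $\Theta(\lambda+K)$ for deterministic and $\Theta(\lambda+\log(K+1))$ for randomized algorithms.
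\end{thm}

\begin{thm}\label{thm:product}
Every menu has $D=\mathcal{O}(\Lambda K)$. For all integers $K,W\ge2$ there is a menu with $K$ types, $\gamma=2$ and $\Lambda=\Theta(W)$ whose optimal deterministic ratio is $\Theta(\Lambda K)$.
\end{thm}

The main algorithmic step separates scheduling from purchasing. For every menu, we can choose a time slot for each job online so that the resulting load can be covered \emph{in hindsight} at cost $\mathcal{O}(OPT)$. Deadlines and machine capacities therefore cost only a constant factor, and what remains is a one-dimensional covering problem.

\subsection{Related Work}

Bender et al.~\cite{Bender} solved the offline problem for unit jobs on one machine and gave a $2$-approximation for several machines. Fineman and Sheridan~\cite{FS} treated general processing times. Angel et al.~\cite{Angel} introduced several calibration types with a common activation time, and solved the offline problem for unit jobs on one machine.

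The online problem with one type and $\lambda=0$ is the rent minimization problem of Saha~\cite{Saha}. It contains online machine minimization, whose optimal deterministic ratio for unit jobs is $e$~\cite{BKP,DMPY}. Chen and Zhang~\cite{CZ} obtained the ratio $3(e+1)\lambda+3e+7$ and the lower bound $\max\{e,\lambda\}$. Sun, Yang and Zhang~\cite{SYZ} improved the upper bound to $6(\lambda+1)$. We know of no earlier competitive analysis of this problem with more than one type.

Choosing among lengths is the subject of Meyerson's parking permit problem~\cite{Mey}. There, requested days must be covered at once, using $K$ types of permits that are valid immediately. The worst-case ratios are $\Theta(K)$ for deterministic and $\Theta(\log K)$ for randomized algorithms, and Coester and Turoczy~\cite{CT} sharpened both. De Lima, San Felice and Lee~\cite{Lima} allowed several units of demand per day. Li, Markarian and Meyer auf der Heide~\cite{LMM} added deadlines, but their leases have unlimited capacity and their ratio grows with the window length. Calinescu et al.~\cite{CDKZ} gave a constant-competitive algorithm for serving unit jobs with deadlines in instantaneous batches of different capacities and costs. Our treatment of sparse jobs adapts their method. Table~\ref{tab} lists the closest results.

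\begin{table}[htbp]
\centering\small
\caption{Online results. Ratios are deterministic unless marked ``rand.''}\label{tab}
\begin{tabular}{lllll}
\toprule
Demand & Types & Activation & Ratio & Paper\\
\midrule
Single days & $K$ & $0$ & $\Theta(K)$; rand.\ $\Theta(\log K)$ & \cite{Mey,CT}\\
Unit jobs & $1$ & $\lambda$ & $\Theta(\lambda+1)$ & \cite{CZ,SYZ}\\
Unit jobs & $K$ & $\lambda$ & $\Theta(\lambda+K)$ & Theorem~\ref{thm:common}\\
Unit jobs & $K$ & $\lambda$ & rand.\ $\Theta(\lambda+\log(K+1))$ & Theorem~\ref{thm:common}\\
Unit jobs & $K$ & $\gamma=\mathcal{O}(1)$ & $\Theta(D)$ on each menu & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview}

Section~\ref{sec:pre} contains the definitions and the lower bound. Sections~\ref{sec:long} and~\ref{sec:short} choose time slots for jobs with long and short windows, respectively. Section~\ref{sec:int} buys calibrations for these slots and proves the three theorems. Section~\ref{sec:con} states the remaining questions.

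\section{Preliminaries}\label{sec:pre}

\subsection{The Model}

Time consists of slots $0,1,2,\dots$, and all intervals are sets of consecutive integers.
\begin{enumerate}
\item The menu has types $(\lambda_k,T_k,c_k)$ for $k=1,\dots,K$, with integers $\lambda_k\ge0$, $T_k\ge1$ and reals $c_k>0$. A calibration of type $k$ \emph{started} at time $t$ costs $c_k$. It provides a machine that can process one job in each slot of its \emph{calibrated interval} $[t+\lambda_k,t+\lambda_k+T_k)$.
\item Job $j$ is revealed at time $r_j$ and needs one slot of its window $W_j=[r_j,d_j)$. We write $\beta=\lambda+1$ and assume $|W_j|\ge\beta$, so that an unexpected job can always be served.
\item In each slot, the algorithm first sees the new jobs, then starts calibrations, and then processes jobs.
\end{enumerate}
For a calibration or type $x$, we denote its parameters by $\lambda_x,T_x,c_x$.

\subsection{Notations and Definitions}\label{sec:def}

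Let $c_0$ be the least cost of a type with activation time $\lambda$. This is the cost of serving one unexpected job on a machine of its own. To account for this option, we introduce a \emph{dummy type} with activation time $0$, length $1$ and cost $c_0$. It is not part of the menu.

\begin{mydefinition}[Prices]
For an integer $\ell\ge0$, let $\varphi(\ell)$ be the least cost of calibrations of total length at least $\ell$. Let $\psi(\ell)$ be the least cost of covering $[0,\ell)$ by calibrated intervals, where the dummy type is allowed and all calibrations are started at times $\ge0$.
\end{mydefinition}

Both functions are nondecreasing, subadditive and unbounded. We have $\varphi\le\psi$, and $\psi(\ell)=c_0\ell$ for $\ell\le\beta$. For $g\in\{\varphi,\psi\}$, subadditivity gives
\begin{equation}\label{eq:sub}
g(\ell')\le\lceil\ell'/\ell\rceil\, g(\ell),\qquad\text{and}\qquad \frac{g(\ell')}{\ell'}\le\frac{2g(\ell)}{\ell}\quad\text{if }1\le\ell\le\ell'.
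\end{equation}
Using type $x$ from slot $\lambda_x$ onwards gives
\begin{equation}\label{eq:ramp}
\psi(\ell)\le\psi(\lambda_x)+\lceil\ell/T_x\rceil c_x .
\end{equation}

The following discretization is of a kind familiar from buy-at-bulk network design~\cite{GMM}.

\begin{mydefinition}[Scales]
Let $p_0=1$, and write $F_i=\psi(p_i)$ and $V_i=F_i/p_i$. Let $p_{i+1}$ be the least $\ell$ with $\psi(\ell)\ge2F_i$ and $\psi(\ell)/\ell\le V_i/2$. If there is none, put $n=i+1$ and $p_n=\infty$. For $0\le i<n$, the \emph{scale} $S_i=[p_i,p_{i+1})$ has \emph{weight} $w_i=\sup_{\ell\in S_i}\psi(\ell)/\varphi(\ell)$.
\end{mydefinition}

So $D=\sum_iw_i$ and $\Lambda=\max_iw_i$. The weights are finite because both prices grow linearly. Note that $\beta\in S_0$. By~\eqref{eq:sub}, two lengths $\ell<\ell'$ lie in different scales whenever
\begin{equation}\label{eq:sep}
\psi(\ell')\ge2\psi(\ell)\qquad\text{and}\qquad\psi(\ell')/\ell'\le\psi(\ell)/(4\ell).
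\end{equation}

\begin{lem}\label{lem:scales}
There are at most $4(K+1)$ scales.
\end{lem}
\begin{proof}
In an optimal cover for $\psi(p_i)$, choose a type $x=x(i)$, possibly the dummy, that minimizes $u_x=c_x/T_x$. Then $u_x\le V_i$, $c_x\le F_i$ and $\lambda_x<p_i$. By~\eqref{eq:ramp}, $\psi(\ell)\le2F_i+u_x\ell$ for all $\ell$. If $x(i')=x(i)$ for some $i'\ge i+4$, then
\[
F_{i+2}\le2F_i+V_{i'}p_{i+2}\le\tfrac12F_{i+2}+\tfrac14F_{i+2},
\]
which is impossible. So each type is chosen at most four times.
\end{proof}

\subsection{Description of the Solution}

Our algorithms first fix tentative slots for the jobs, without buying anything.

\begin{mydefinition}[Plan]
A \emph{plan} announces online, for each job $j$, at some time $t_j\in[r_j,d_j-\beta]$, a slot $\sigma_j\in[t_j,t_j+\lambda]$. Its \emph{load} $s(t)$ is the number of jobs with $\sigma_j=t$. The $i$-th job announced for a slot belongs to \emph{layer} $i$. We require that the slots of each layer are announced in increasing order.
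\end{mydefinition}

The \emph{price} of a multiset of intervals is the sum of $\varphi(|I|)$ over its members $I$. These intervals may contain negative integers. For a load $s$, let $\cov(s)$ be the least price of a multiset that contains every slot $t$ at least $s(t)$ times. This quantity is monotone and subadditive. We identify a set of slots with its indicator function.

For a job set $\J$, let $\opt(\J)$ be the least price of a multiset on which $\J$ can be scheduled, each interval serving at most one job per slot. Since $\varphi(T_k)\le c_k$, we have $\opt(\J)\le OPT$ for every subset $\J$ of the input.

We use the following standard fact about the Earliest Deadline First (EDF) rule; see, for example,~\cite{Bender,Kao}.

\begin{lem}\label{lem:edf}
Unit jobs can be scheduled on $m$ permanently available machines if and only if every interval $U$ contains the windows of at most $m|U|$ jobs. In that case EDF meets all deadlines.
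\end{lem}

\subsection{Lower Bound}

The first lemma turns scattered calibrations into a solution for a cold start.

\begin{lem}\label{lem:compress}
Let $b,g\ge0$ be integers. Suppose each calibration $x$ in a set $Y$ is assigned a set $E_x\subseteq[0,b)$ whose elements are at least $\lambda_x-g$, and these sets are disjoint. If $y$ slots of $[0,b)$ are unassigned, then
\[
\psi(b)\le\psi(y+g)+\sum_{x\in Y}\lceil|E_x|/T_x\rceil c_x .
\]
\end{lem}
\begin{proof}
Discard the empty sets and order $Y$ by nondecreasing activation time. In this order, cut $[y+g,b+g)$ into consecutive intervals of lengths $|E_x|$. The set $E_x$ and all later sets lie in $[\lambda_x-g,b)$, so their total size is at most $b+g-\lambda_x$. Hence the interval of $x$ begins no earlier than $\lambda_x$. It can be covered by $\lceil|E_x|/T_x\rceil$ calibrations of the same type as $x$, started at times $\ge0$. Covering $[0,y+g)$ costs $\psi(y+g)$.
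\end{proof}

Fix a deterministic $\rho$-competitive algorithm. In this subsection, a \emph{block} is an interval $[a\beta,(a+1)\beta)$. The first slot of a block is \emph{quiet} if it is at least $\max_k\lambda_k$ and all earlier windows and calibrations have ended. The adversary can always wait for a quiet time, because on a finite instance the algorithm starts only finitely many calibrations.

\begin{lem}\label{lem:onescale}
We have $\rho\ge\Lambda/2$.
\end{lem}
\begin{proof}
Fix $\ell\ge1$ and a quiet time $t$. For each $\sigma\in[t,t+\ell)$, release a job whose window is the block containing $\sigma$. These jobs can be served offline at cost $\varphi(\ell)$. Let $C$ be the cost of the calibrations that serve them online.

Each job of the first block needs its own calibration with activation time $\lambda$, so $C\ge\psi(\min\{\ell,\beta\})$. If $\ell>\beta$, assign $\sigma-t$ to the calibration that serves the job of $\sigma$. Lemma~\ref{lem:compress} with $g=\lambda$ and $y=0$ gives $\psi(\ell)\le\psi(\lambda)+C\le2C$. Thus $C\ge\psi(\ell)/2$ in both cases. Repeating the construction makes the additive constant negligible.
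\end{proof}

We now make the algorithm pay separately for many scales. The difficulty is that a slow, cheap calibration may have been ordered before the jobs appear. The adversary waits out such a calibration only when it is about to become useful.

\begin{lem}\label{lem:lower}
We have $\rho=\Omega(D/\log(2\gamma))$.
\end{lem}
\begin{proof}
Let $\kappa=\lceil\log_2(2\gamma)\rceil$ and $\Delta=2\kappa+6\ge8$. The scales with index below $\Delta$ have total weight at most $\Delta\Lambda\le2\Delta\rho$. Split the other indices into residue classes modulo $\Delta$. It suffices to prove $\sum_jw_{i_j}=\mathcal{O}(\rho)$ for each nonempty class $i_1<\dots<i_m$.

\medskip\noindent\textbf{Parameters.}
Put $i_0=0$ and $b_0=\beta$. For $j\ge1$, choose $b_j\in S_{i_j}$ with $\psi(b_j)/\varphi(b_j)\ge w_{i_j}/2$. Write $f_j=\psi(b_j)$. Since $i_j-i_{j-1}\ge\Delta$, we have $f_j\ge128f_{j-1}$. For $j\ge1$, let $a_j$ be the largest integer with $\psi(a_j)\le f_j/2$. Then
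\begin{equation}\label{eq:aj}
b_j>a_j\ge64b_{j-1}\qquad\text{and}\qquad f_j\le4a_jV_{i_j-1}.
\end{equation}
The first statement follows from monotonicity and subadditivity. For the second, let $p=p_{i_j-1}\le a_j$ and use $f_j<2\psi(a_j+1)\le2(\lfloor a_j/p\rfloor+1)\psi(p)$.

\medskip\noindent\textbf{The adversary.}
Call a calibration $x$ \emph{lasting} if $\lambda_x+T_x>3\beta$. The first slot $t$ of a block is \emph{$j$-cold} if no lasting calibration started before $t$ has a calibrated interval meeting $[t,t+2b_j)$. A \emph{$j$-phase} begins at a $j$-cold time $t$ and proceeds as follows.
\begin{itemize}
\item A $0$-phase takes one block. It releases $\beta$ jobs with this block as their window, one job for each slot.
\item For $j\ge1$, repeat the following while the current time is less than $t+b_j$. If the current time is $(j-1)$-cold, perform a $(j-1)$-phase. Otherwise wait for one block.
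\end{itemize}
By induction, a $j$-phase takes at most $2b_j$ slots. The adversary performs many $m$-phases, each beginning at a quiet time. Let $N_j$ be the total number of $j$-phases. One machine that is available throughout all $j$-phases can serve every job. Hence
\begin{equation}\label{eq:optphase}
OPT\le2N_j\varphi(b_j)\qquad(1\le j\le m).
\end{equation}

\medskip\noindent\textbf{Witnesses.}
Fix a $j$-phase with $j\ge1$ that begins at $t$. We give each slot $\sigma\in[t+3\beta,t+b_j)$ a \emph{witness}. If $\sigma$ lies in a $0$-phase, its witness is the calibration that serves its job. Otherwise the adversary waits during the block of $\sigma$, because the first slot of the block is not $h$-cold for some $h<j$. The witness is then a lasting calibration responsible for this.

Every witness $x$ is started during the $j$-phase. For lasting $x$, this holds because its calibrated interval meets $[t,t+2b_j)$ and $t$ is $j$-cold. Any other witness serves a job at time $t+3\beta$ or later, so it too is started after $t$.

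All slots witnessed by $x$ lie between $2b_{j-1}$ slots before and $\beta$ slots after its calibrated interval. In particular, they satisfy $\sigma-t\ge\lambda_x-2b_{j-1}$, and so $\lambda_x\le2b_j$.

Call $x$ \emph{coarse} at level $j$ if $T_x\ge b_{j-1}$, and \emph{fine} otherwise. By the previous paragraph, a coarse calibration witnesses at most $4T_x$ slots. A fine one witnesses at most $3\gamma T_x$ slots. Indeed, it serves at most $T_x$ jobs. If it is lasting, then $\gamma T_x\ge\lambda_x-\lambda+T_x>2\beta$, and it causes at most $\lambda_x+T_x+\beta\le2\gamma T_x$ slots of waiting.

\medskip\noindent\textbf{Every phase collects a large charge.}
The phase charges $\min\{c_x,f_j\}$ to each coarse witness $x$. It charges each fine witness $4V_{i_j-1}$ per witnessed slot. We claim that it collects at least $f_j/8$.

If more than $a_j/2$ slots have fine witnesses, this follows from~\eqref{eq:aj}. Otherwise, shift time by $t$ and apply Lemma~\ref{lem:compress} to the set $Y$ of coarse witnesses, with $b=b_j$ and $g=2b_{j-1}$. Here $y+g\le a_j/2+5b_{j-1}\le a_j$. So $f_j\le f_j/2+4\sum_{x\in Y}c_x$, and the claim follows.

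\medskip\noindent\textbf{Every calibration pays a small charge.}
A calibration $x$ is charged by at most one phase of each level. Consider first the levels at which it is charged as a coarse witness. Those with $f_j<c_x$ contribute at most $2c_x$ in total. Let $j$ be the least of the others. By~\eqref{eq:ramp}, $\psi(T_x)\le\psi(\lambda_x)+c_x\le3f_j$. So $x$ is not coarse at any level above $j+1$. The coarse charges thus total at most $4c_x$.

Next let $j$ be the least level at which $x$ is fine, and put $h=i_{j-1}+1+\kappa$. We have $\lambda_x\le\lambda+(\gamma-1)T_x\le\gamma b_{j-1}$, and so $\psi(\lambda_x)\le\gamma f_{j-1}\le F_h/2$. As $p_h\ge T_x$, inequality~\eqref{eq:ramp} gives $F_h\le F_h/2+2p_hc_x/T_x$, that is, $V_hT_x\le4c_x$. Since $i_j-1\ge h+\kappa+4$, the fine charges total at most
\[
\sum_{j'\ge j}12\gamma T_xV_{i_{j'}-1}\le24\gamma\,2^{-\kappa-4}\,T_xV_h\le3c_x .
\]

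Together, these bounds give $\sum_{j\ge1}N_jf_j\le56\,ALG$. By~\eqref{eq:optphase} and the choice of $b_j$,
\[
OPT\cdot\sum_{j\ge1}w_{i_j}\le4\sum_{j\ge1}N_jf_j\le224\,ALG .
\]
As $N_m\to\infty$ we have $ALG\to\infty$. Therefore $\sum_{j\ge1}w_{i_j}\le224\rho$.
\end{proof}

\section{Algorithm for Long Window Jobs}\label{sec:long}

A job has a \emph{long window} if $|W_j|\ge2\lambda$, and a \emph{short window} otherwise. The main task in this section does not involve activation. Given unit jobs $\J$ with arbitrary nonempty windows, we schedule them online on imaginary machines so that the load $s$ satisfies $\cov(s)=\mathcal{O}(\opt(\J))$. Lemma~\ref{lem:long} then turns this into a plan for long window jobs.

\subsection{The Long Jobs Case Algorithm}

A job whose window is a single slot is processed at once. Any other job is classified at its release. It is \emph{sparse} if it is feasible on one machine together with all earlier sparse jobs, and \emph{dense} otherwise.

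\medskip\noindent\textbf{Sparse jobs.}
These jobs are processed on two machines, in disjoint time intervals called \emph{runs}. For $k\ge0$, let $\ell_k$ be the largest integer with $\varphi(\ell_k)\le2^k\varphi(1)$. Since $\varphi(2\ell_k)>2^k\varphi(1)$, we have $\varphi(\ell_k)>2^{k-1}\varphi(1)$. Algorithm~\ref{alg:sparse} delays each run until the pending jobs become tight, and then uses a second machine to catch up, as in power management~\cite{CKLRW}. Its rule for raising the level of a run, and the charging in its analysis, are adapted from the batching algorithm of~\cite{CDKZ}.

\begin{algorithm}
\caption{Scheduling the Sparse Jobs}\label{alg:sparse}
\begin{algorithmic}[1]
\FOR{each slot $t$ that does not belong to an earlier run}
\IF{for some $d>t$, at least $d-t$ pending sparse jobs have deadline $\le d$}
\STATE Fix the least such $d$
\STATE Among all slots of earlier runs, let $\tau$ be the last one in which fewer than two jobs with deadline $\le d$ were processed ($\tau=-1$ if there is none)
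\STATE Let $k\ge0$ be least such that $\ell_k\ge d-t$ and $k$ exceeds the level of every earlier run that lies entirely after $\tau$
\STATE Open the run $[t,t+\ell_k)$ with \emph{level} $k$, and use EDF on two machines during it
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Dense jobs.}
A \emph{dyadic interval} has the form $[a2^i,(a+1)2^i)$. For any interval $Q$, let $Q^+$ be the next interval of the same length. Each dense job $j$ gets a dyadic \emph{home} $Q_j$ such that
\[
Q_j\cup Q_j^+\subseteq W_j\qquad\text{and}\qquad|W_j|<6|Q_j|.
\]
To find one, take the largest power of two not exceeding $(|W_j|+1)/3$, and the first dyadic interval of this length in $W_j$.

Dense jobs are distributed among \emph{pools} indexed by $h=1,2,4,\dots$. We handle the jobs with home $Q$ in the first slot of $Q^+$. Homes that end at the same time are handled from shortest to longest. One at a time, each job with home $Q$ enters the pool with the least $h$ that has fewer than $h|Q|$ jobs with homes inside $Q$. Pool $h$ runs EDF on $2h$ machines, treating $Q_j^+$ as the window of $j$.

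\subsection{The Long Jobs Case Analysis}

Fix a multiset of intervals and a schedule that attain $\opt=\opt(\J)$. We call these intervals \emph{optimal}. A job served by $I$ has \emph{share} $\varphi(|I|)/|I|$. The shares sum to at most $\opt$. By~\eqref{eq:sub}, a job served by an interval of length at most $\ell$ has share at least $\varphi(\ell)/(2\ell)$.

\begin{lem}\label{lem:sparse}
All sparse jobs meet their deadlines, and their load can be covered at price $\mathcal{O}(\opt)$.
\end{lem}
\begin{proof}
Suppose $d$ is the earliest missed deadline. Let $u<d$ be the last slot in which fewer than two sparse jobs with deadline $\le d$ are processed, or $u=-1$ if there is none. More than $2(d-u-1)$ such jobs are pending after slot $u$ or are released later. At most $d-u-1$ are released later, by Lemma~\ref{lem:edf}. If $u=-1$ or $u$ lies in a run, none is pending after slot $u$. Otherwise at most $d-u-1$ are pending, because no run was opened at $u$. This is a contradiction.

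Now consider a run with parameters $t,d,\tau,k$, and call $H=[\tau+1,t+\ell_k)$ its \emph{hull}. No sparse job with deadline $\le d$ is pending just after slot $\tau$. Hence every such job that is processed after $\tau$ has its window inside $H$. The previous run of level $k$, if there is one, does not lie entirely after $\tau$. So $H$ begins after that run begins, and every slot belongs to at most two hulls of level $k$.

Put $\ell_{-1}=0$. We give the run a nonempty \emph{group} of at least $\ell_{k-1}$ jobs with windows inside $H$.
\begin{itemize}
\item If $d-t>\ell_{k-1}$, take the jobs with deadline $\le d$ that are pending at $t$. They are processed in this run.
\item Otherwise, by the minimality of $k$, a run of level $k-1$ lies entirely after $\tau$. Take its $2\ell_{k-1}$ jobs, all of which have deadline $\le d$.
\end{itemize}
In the second case no later run of level $k$ takes the same jobs, since its hull begins after $t$. So each job belongs to at most two groups.

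The run has price at most $2^k\varphi(1)$. There are three cases.

\textbf{Case 1:} Its whole group is served by optimal intervals of length at most $\ell_{k-1}$. Then $k\ge1$, and the shares of the group sum to at least $\varphi(\ell_{k-1})/2\ge2^{k-3}\varphi(1)$. All such runs have total price at most $16\opt$.

In the other cases, an optimal interval $I$ with $|I|>\ell_{k-1}$ meets $H$. It satisfies $\varphi(|I|)\ge2^{k-1}\varphi(1)$.

\textbf{Case 2:} $H\subseteq I$. The runs are disjoint, so one copy of the optimal multiset covers all such runs.

\textbf{Case 3:} $H$ contains the first or the last slot of $I$. For a fixed $I$ this happens for at most four runs of each level. Summing the geometric series, their total price is at most $16\varphi(|I|)$.

The load is at most two inside runs and zero elsewhere. It can therefore be covered at price $2(16+1+16)\opt$.
\end{proof}

\begin{lem}\label{lem:dense}
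All dense jobs meet their deadlines, and their load can be covered at price $\mathcal{O}(\opt)$.
\end{lem}
\begin{proof}
By induction on $|Q|$, pool $h$ has at most $h|Q|$ jobs with homes inside any dyadic interval $Q$. The jobs of the pool with $Q_j^+\subseteq[a,b)$ have homes inside $[2a-b,b)$. The maximal ones among these homes are disjoint, so there are at most $2h(b-a)$ such jobs. By Lemma~\ref{lem:edf}, the pool meets all deadlines.

For each $h$ we define a family $\mathcal{Q}_h$ of disjoint intervals, and for each $Q\in\mathcal{Q}_h$ a group $G(h,Q)$ of jobs.

For $h\ge2$, let $\mathcal{Q}_h$ consist of the maximal homes of jobs in pool $h$. Let $G(h,Q)$ be the jobs of pool $h/2$ with homes inside $Q$. There are $h|Q|/2$ of them, since a job with home $Q$ did not fit into that pool.

For $h=1$, call an interval $U$ \emph{tight} if it contains the windows of exactly $|U|$ sparse jobs. By Lemma~\ref{lem:edf}, the window of every dense job lies in a tight interval. If tight intervals $U$ and $U'$ intersect, their union contains at least $|U|+|U'|-|U\cap U'|$ sparse windows and is tight as well. Let $\mathcal{Q}_1$ consist of the maximal tight intervals, and let $G(1,Q)$ be the sparse jobs with windows inside $Q$.

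The groups are pairwise disjoint, and $|G(h,Q)|\ge h|Q|/2$. The windows of $G(h,Q)$ lie in the interval $\widehat Q$ obtained by extending $Q$ by $5|Q|$ slots on each side. The load of pool $h$ is at most $2h$, and it vanishes outside the intervals $Q\cup Q^+$ with $Q\in\mathcal{Q}_h$. We distinguish two kinds of pairs $(h,Q)$.

\textbf{Case 1:} At least half of $G(h,Q)$ is served by optimal intervals of length at most $|Q|$. The shares of the group sum to at least $h\varphi(|Q|)/8$. Take $2h$ copies of $Q\cup Q^+$, at price at most $4h\varphi(|Q|)$. Over all such pairs, the price is at most $32\opt$.

\textbf{Case 2:} Otherwise, at least $h|Q|/4$ jobs are served within $\widehat Q$ by optimal intervals longer than $|Q|$. Since $|\widehat Q|=11|Q|$, there are at least $h/44$ such intervals. Each such $I$, extended by $7|I|$ slots on each side, contains $Q\cup Q^+$.

Take $176$ copies of the extension of every optimal interval, at total price $\mathcal{O}(\opt)$. For a slot $t$, let $h$ be largest such that $t\in Q\cup Q^+$ for a pair $(h,Q)$ of Case~2. The load at $t$ not covered in Case~1 is at most $2h+h+\dots\le4h$, and at least $176h/44=4h$ of the copies contain $t$. If there is no such $h$, Case~1 covers the whole load at $t$.
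\end{proof}

\begin{lem}\label{lem:long}
The long window jobs have a plan whose load $s$ satisfies $\cov(s)=\mathcal{O}(OPT)$.
\end{lem}
\begin{proof}
Replace each window by $[r_j,d_j-\lambda)$. This at most doubles $\opt$. Indeed, add a copy of the optimal multiset shifted $\lambda$ slots earlier, and move to this copy every job served in the last $\lambda$ slots of its window. Since $|W_j|\ge2\lambda$, no job is moved before its release.

Run the above algorithm on the shortened windows. When it processes $j$ at time $t$, announce $\sigma_j=t_j=t$. This is a plan. The jobs with single-slot windows are covered by the optimal multiset, and Lemmas~\ref{lem:sparse} and~\ref{lem:dense} handle the rest.
\end{proof}

\section{Algorithm for Short Window Jobs}\label{sec:short}

Removing $\lambda$ slots from short windows can increase $\opt$ by a factor of order $\lambda$. This is the reduction used in~\cite{CZ}, but here its loss would multiply the loss from choosing types. We instead announce these jobs at once and spread them evenly, by McNaughton's wrap-around rule~\cite{McN}.

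\subsection{The Short Jobs Case Algorithm}

Short windows exist only if $\lambda\ge2$. Let $\mu=\lfloor\beta/2\rfloor$, and divide time into \emph{cells} $[a\mu,(a+1)\mu)$. Number the short window jobs released in a cell $B$ as $0,1,2,\dots$ in order of arrival. When job number $z$ is released, announce for it the slot $\min B^++(z\bmod\mu)$.

\subsection{The Short Jobs Case Analysis}

\begin{lem}\label{lem:short}
This is a plan, and its load $s$ satisfies $\cov(s)=\mathcal{O}(OPT)$.
\end{lem}
\begin{proof}
We have $t_j=r_j<\sigma_j\le r_j+2\mu-1\le r_j+\lambda$. Job number $z$ belongs to layer $\lfloor z/\mu\rfloor+1$, so each layer is announced in increasing order. Hence this is a plan.

Fix an optimal multiset for the short window jobs, and a cell $B$. Since $2\lambda\le4\mu$, the windows of the jobs released in $B$ lie in the five cells beginning with $B$. Suppose $z'$ of these jobs are served by optimal intervals of length at least $\mu$, and $z''$ by shorter ones.

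At least $z'/(5\mu)$ optimal intervals of length at least $\mu$ meet the five cells. Each such $I$, extended by $4|I|$ slots on each side, contains $B^+$. So five copies of every extended interval cover the first $z'$ announcements of $B$, whose load is at most $\lceil z'/\mu\rceil$. The same copies work for all $B$, because the cells $B^+$ are disjoint.

The remaining $z''$ announcements occupy cyclically consecutive slots of $B^+$. Cut them into pieces, one for each shorter optimal interval $I$, whose size is the number of jobs from $B$ that $I$ serves. Such a piece consists of at most two intervals of length at most $|I|$. Each $I$ with $|I|<\mu$ meets at most two cells, so it serves jobs released in at most six cells. Its pieces have total price at most $12\varphi(|I|)$.
\end{proof}

\section{Integrated Algorithm}\label{sec:int}

\subsection{From Plans to Permits}

It remains to solve the following \emph{permit problem}, a version of the problem in~\cite{Mey} in which the online and offline prices differ. Slots are requested in increasing order. On a request $\sigma$, the algorithm may buy permits $[\sigma,\sigma+\ell)$, each at cost $\psi(\ell)$. After that, $\sigma$ must lie in some permit. A permit algorithm has \emph{ratio} $\rho$ if its expected cost on every request set $A$ is at most $\rho\cov(A)$.

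\begin{algorithm}
\caption{Integrated Algorithm}\label{alg:int}
\begin{algorithmic}[1]
\STATE Run the plans of Sections~\ref{sec:long} and~\ref{sec:short}, with a separate copy of a permit algorithm for each layer of each plan
\FOR{each job $j$, when it is announced at time $t_j$}
\STATE Pass the request $\sigma_j$ to the copy for its layer
\STATE For each permit $[\sigma_j,\sigma_j+\ell)$ bought, give the layer an optimal cover for $\psi(\ell)$ shifted by $\sigma_j$, and commit to starting its non-dummy calibrations
\IF{a non-dummy calibration of the layer's covers contains $\sigma_j$}
\STATE Assign $j$ to it in slot $\sigma_j$
\ELSE
\STATE Start a calibration of cost $c_0$ and activation time $\lambda$ now, and assign $j$ to it in slot $t_j+\lambda$\label{line:emergency}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:reduction}
With a permit algorithm of ratio $\rho$, Algorithm~\ref{alg:int} is $\mathcal{O}(\rho)$-competitive.
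\end{lem}
\begin{proof}
The calibrations of a shifted cover start no earlier than $\sigma_j\ge t_j$, so the algorithm is online. Both $\sigma_j$ and $t_j+\lambda$ lie in $W_j$, and the jobs of a layer have distinct slots. So the schedule is feasible. Whenever line~\ref{line:emergency} is executed, $\sigma_j$ is covered by a dummy of the layer. This dummy has cost $c_0$ and pays for no other job. Thus the total cost is at most that of the permits.

Splitting a load into layers loses only a constant factor, as in~\cite{Lima}:
\begin{equation}\label{eq:layers}
\sum_{i\ge1}\cov(\{t:s(t)\ge i\})\le4\cov(s).
\end{equation}
To see this, replace each interval $I$ of an optimal cover by at most two dyadic intervals of length less than $2|I|$ that cover it. Order the resulting intervals from longest to shortest. Give each the index one plus the number of earlier intervals containing it. The intervals containing a slot $t$ are nested, so their indices include $1,\dots,s(t)$. Hence those of index $i$ cover layer $i$. The lemma now follows from~\eqref{eq:layers} and Lemmas~\ref{lem:long} and~\ref{lem:short}.
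\end{proof}

\subsection{Buying the Permits}

We use one permit length per scale. Let $q_i$ be the largest integer with $\psi(q_i)\le2F_i$, and call a permit of length $q_i$ an \emph{$i$-permit}. Then
\begin{equation}\label{eq:expert}
2F_i\lceil\ell/q_i\rceil\le8\psi(\ell)\qquad\text{for all }\ell\in S_i .
\end{equation}
This is clear for $\ell\le q_i$. If $\ell>q_i$, then $\psi(\ell)>2F_i$, so $\ell<p_{i+1}$ forces $\psi(\ell)>\ell V_i/2$. Since $q_i\ge p_i$, the left side of~\eqref{eq:expert} is at most $4\ell V_i$.

The deterministic rule is a weighted form of the usual rent-or-buy accounting; compare~\cite{Mey,CT}.

\begin{lem}\label{lem:det}
There is a deterministic permit algorithm of ratio $8D$.
\end{lem}
\begin{proof}
Keep an account for each scale, initially empty. On an uncovered request, run a continuous clock and fill each account $i$ at rate $w_i$, until some account $i$ holds $2F_i$. For each such $i$, buy an $i$-permit and empty the account. The total cost is at most $D$ times the total clock time.

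Consider an interval $I$ of an optimal cover of the requests, with $|I|\in S_i$. The $i$-permits bought on requests in $I$ start at least $q_i$ slots apart. Once $\lceil|I|/q_i\rceil$ of them have been bought, the rest of $I$ is covered. By~\eqref{eq:expert}, account $i$ therefore receives at most $8\psi(|I|)$ during the requests in $I$. These requests use clock time at most $8\psi(|I|)/w_i\le8\varphi(|I|)$. Summing over $I$ proves the lemma.
\end{proof}

The randomized rule uses Meyerson's multiplicative update and threshold rounding~\cite{Mey}. We give a head start to the heavy scales and let the variables decay. Let $w_{(1)}\ge\dots\ge w_{(n)}$ be the sorted weights, and put $R=\max_aw_{(a)}\log(a+1)$.

\begin{lem}\label{lem:rand}
There is a randomized permit algorithm of ratio $\mathcal{O}(R)$. It is a uniform distribution over $n$ deterministic algorithms.
\end{lem}
\begin{proof}
If scale $i$ has rank $a$ in the sorted order, put $\varepsilon_i=(a+1)^{-2}$. Then $\sum_i\varepsilon_i\le1$. An \emph{$i$-period} is a dyadic interval whose length is the largest power of two not exceeding $q_i$. Keep variables $z_i$, initially $0$, and halve $z_i$ at the end of each $i$-period. On a request, run a clock and raise all variables at rates $(z_i+\varepsilon_i)/F_i$ until $\sum_iz_i=2$.

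Draw $\theta$ uniformly from $\{1,\dots,n\}$ once, at the beginning. Let $y_i=\lfloor nz_i\rfloor$. After each update we have $\sum_iy_i\ge n$, so exactly one $i$ satisfies
\[
\sum_{h>i}y_h<\theta\le\sum_{h\ge i}y_h .
\]
Buy an $i$-permit, unless one was already bought in the current $i$-period. In either case the request is covered.

We first bound the total clock time $\tau$ on a request set $A$. Let $I$ be an interval of an optimal cover, with $|I|\in S_i$. The quantity $\ln(z_i+\varepsilon_i)$ lies in $[\ln\varepsilon_i,\ln3]$ and grows at rate $1/F_i$. It drops by at most $\ln2$ at each of the at most $2\lceil|I|/q_i\rceil$ period ends in $I$. By~\eqref{eq:expert}, the requests in $I$ use clock time at most
\[
F_i\ln(3/\varepsilon_i)+2F_i\lceil|I|/q_i\rceil\le\psi(|I|)\bigl(\ln(3/\varepsilon_i)+8\bigr)=\mathcal{O}(R)\,\varphi(|I|).
\]
So $\tau=\mathcal{O}(R)\cov(A)$.

Let $Z_i$ be the sum, over all $i$-periods, of the value of $z_i$ just before it is halved. This is at most twice the total increase of $z_i$. Since $\sum_i(z_i+\varepsilon_i)\le3$, we get $\sum_iF_iZ_i\le6\tau$.

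During an $i$-period, no $y_h$ with $h\ge i$ decreases. So the number of values $\theta$ that buy an $i$-permit in this period is at most the final value of $y_i$ plus the increase of $\sum_{h>i}y_h$. The total increase of $y_h$ over all time is at most $nZ_h$. Hence the expected number of $i$-permits is at most $\sum_{h\ge i}Z_h$. The expected cost is at most
\[
\sum_i2F_i\sum_{h\ge i}Z_h\le4\sum_hF_hZ_h\le24\tau .\qedhere
\]
\end{proof}

Lemmas~\ref{lem:det} and~\ref{lem:rand} do not need the prices to come from a menu. They hold for all positive, nondecreasing, subadditive and unbounded prices with finitely many scales of finite weight.

\subsection{The Competitive Ratios}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:reduction} and~\ref{lem:det} give the upper bound, and Lemma~\ref{lem:lower} gives the lower bound. For the last statement, we show that very short calibrations with long activation times let a deterministic algorithm imitate a randomized one.

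Let $m$ be large and $q=m+1$. For $k=0,\dots,m$, include the two types
\[
\bigl((4^k-1)q,\ 1,\ 2^{-k}\bigr)\qquad\text{and}\qquad\bigl(4^mq,\ 4^kq,\ 2^{k-m}\bigr).
\]
Then $\lambda=0$ and $\log\gamma=\Theta(m)$. In a cold start, only types of length one are available before slot $4^mq$. So for $k\le m$,
\[
\psi(4^kq)=3q(2^k-1)+2^{-k}q=\Theta(2^kq),\qquad\varphi(4^kq)\le2^{k-m}.
\]
By~\eqref{eq:sep}, these lengths meet $\Omega(m)$ scales. Thus $D=\Omega(m2^mq)$.

Let $\chi(\ell)=\max\{\sqrt\ell,2^{-m}\ell\}$. This function is subadditive and has exactly $q$ scales, which begin at $1,4,\dots,4^m$. Apply Lemma~\ref{lem:rand} with both prices equal to $\chi$. We obtain deterministic algorithms $\mathcal{A}_1,\dots,\mathcal{A}_q$ whose uniform mixture has ratio $\mathcal{O}(\log m)$.

Since $\lambda=0$, all jobs have long windows. We serve each layer of their plan as follows. Group the slots into \emph{days} of $q$ slots. At the first request of a day, pass this day as a request to every $\mathcal{A}_\theta$. When $\mathcal{A}_\theta$ buys a permit for $\ell$ days, cover the $\theta$-th slot of each of these days, unless it has already passed. Use the cheapest type of length one that can be ready in time. A slot $i$ days ahead costs $\mathcal{O}(\max\{(i+1)^{-1/2},2^{-m}\})$, so the permit costs $\mathcal{O}(\chi(\ell))$. Every requested slot is covered, because every $\mathcal{A}_\theta$ covers its day.

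Each type $x$ satisfies $c_x\ge2^{-m}\chi(\lceil T_x/q\rceil)$, and hence $\varphi(\ell)\ge2^{-m}\chi(\lceil\ell/q\rceil)$. An interval of $\ell$ slots meets at most $2\lceil\ell/q\rceil$ days. So if $A$ is the request set of the layer, its days can be covered at $\chi$-price at most $2^{m+1}\cov(A)$. Summing over $\theta$, the layer costs $\mathcal{O}(2^mq\log m)\cov(A)$. By~\eqref{eq:layers} and Lemma~\ref{lem:long}, the competitive ratio is $\mathcal{O}(2^mq\log m)=\mathcal{O}(D\log m/m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Here $\gamma=1$, $c_0=\varphi(1)$ and $\psi(\ell)\le\lambda c_0+\varphi(\ell)$. In particular, $\Lambda\le\lambda+1$. If $\ell\in S_i$ with $i\ge2$, then $\psi(\ell)\ge2F_1\ge2\beta c_0$, and so $\varphi(\ell)\ge\psi(\ell)/2$. Thus all weights except possibly $w_0$ and $w_1$ lie in $[1,2]$. This gives $D=\Theta(\Lambda+n)$ and $R=\mathcal{O}(\Lambda+\log n)$. Theorem~\ref{thm:main} and Lemmas~\ref{lem:scales}, \ref{lem:reduction} and~\ref{lem:rand} now give all claims except the worst-case lower bounds.

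For the term $\lambda$, we scale up the burst of~\cite{CZ}. Take the single type $(\lambda,\beta,1)$ and release $h\beta$ jobs with window $[\beta,2\beta)$. Then $OPT=h$. The expected number of calibrations started before time $\beta$ is at most the additive constant, as the empty instance shows. Every later calibration serves at most one job. Letting $h\to\infty$ gives a ratio of at least $\beta$, also for randomized algorithms.

For the terms in $K$, we use Meyerson's theorem~\cite{Mey} that there are lists of $K$ permit types with deterministic ratio $\Omega(K)$, and lists with randomized ratio $\Omega(\log K)$. These bounds tolerate additive constants, since the hard inputs can be repeated far apart. Replace a permit of $L$ days and cost $c$ by the type $(\lambda,\beta L,c)$. Replace a request on day $i\ge1$ by a job with window $[i\beta,(i+1)\beta)$. This does not increase the offline cost. Conversely, a calibration started at time $t$ can serve only the days $\lceil t/\beta\rceil,\dots,\lceil t/\beta\rceil+L$, so it can be replaced online by two permits. Both lower bounds therefore carry over, up to a factor of two.
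\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
The first statement follows from $D\le n\Lambda$ and Lemma~\ref{lem:scales}. For the second, let $B=2W$, and take the types $(0,1,1)$ and $(B^k,B^k,2^k)$ for $1\le k<K$. Then $\gamma=2$.

For $1\le k<K$, every type available before slot $B^k$ of a cold start costs at least $(2/B)^{k-1}$ per slot. Also, $\psi(B^k)\le\psi(B^{k-1})+2^{k-1}B$. Hence
\[
W2^k\le\psi(B^k)\le W2^{k+1},\qquad\varphi(B^k)\le2^k .
\]
By~\eqref{eq:sep}, the lengths $B^k$ with $k=1,4,7,\dots$ below $K$ lie in different scales. So $\Lambda\ge W$ and $D=\Omega(WK)$.

Given any $\ell\ge1$, let $k<K$ be largest with $B^k\le\ell$. Then $\varphi(\ell)\ge2^k$ and $\psi(\ell)\le W2^{k+1}+2^k\lceil\ell/B^k\rceil$. The last term is at most $2^kB$ if $k<K-1$, and at most $2\varphi(\ell)$ if $k=K-1$. So $\Lambda\le4W$, and Theorem~\ref{thm:main} completes the proof.
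\end{proof}

\section{Conclusion}\label{sec:con}

For unit jobs on unlimited machines and menus with bounded $\gamma$, the optimal deterministic ratio is, up to a constant factor, the sum of the cold-start losses over the scales of the menu. A common activation time affects at most two scales, which is why its effect is additive. Different activation times can affect every scale.

For unbounded $\gamma$, our bounds for a given menu differ by a factor $\mathcal{O}(\log\gamma)$, and Theorem~\ref{thm:main} shows that closing this gap requires a finer parameter than $D$. The optimal randomized ratio with different activation times is also open. Finally, it would be interesting to know whether scheduling and purchasing can be separated in the same way for preemptive jobs of arbitrary length.

\end{document}
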